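\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
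\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bin}{Bin}

\title{A Short Proof of the One-Step Capacity of Muon\\ in Learning Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim, Nichani, Wu, Bietti and Lee proved that one step of stabilized Muon stores about $\min\{d^{1+\frac{1}{2\alpha}},B^{\frac1\alpha}\}$ items in a $d\times d$ linear associative memory, when the embeddings are Gaussian, the frequencies decay as $i^{-\alpha}$, and the batch size is $B$. Their proof treats the correct logit by matrix calculus and the competing logits by a long resolvent and moment expansion. We replace both parts with one deterministic inequality, which says that the stabilized polar map is nearly additive under a generic rank-one update. The error is a small fraction of the signal for updates of every size, so frequent and rare items are handled together. The only probabilistic tools are Chernoff bounds and concentration for a single Gaussian vector. We obtain the full theorem and its loss guarantee, with better logarithmic factors and weaker conditions on the stabilization parameter and the vocabulary size.
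\end{abstract}

\section{Introduction}

The Muon optimizer~\citep{jordan} flattens the singular values of a gradient matrix before taking a step. Linear associative memory~\citep{cabannes,nichani} is a simple model in which the benefit of doing so can be measured. A matrix $\bW\in\R^{d\times d}$ is trained to match each input embedding $v_i$ with an output embedding $u_i$, and one counts the items $i$ for which $u_i^\top\bW v_i$ exceeds every other logit $u_j^\top\bW v_i$. For Gaussian embeddings, the main theorem of Kim, Nichani, Wu, Bietti and Lee~\citep{kim} shows that a single step stores many more than $d$ items.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}; \citep{kim}]
If item $i$ has frequency $p_i\asymp i^{-\alpha}$ with $\alpha>1$, then one step of stabilized Muon with batch size $B$ recovers the $\min\{d^{1+\frac{1}{2\alpha}},B^{\frac1\alpha}\}$ most frequent items, up to logarithmic factors.
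\end{theorem}

The difficulty is that the update depends nonlinearly on the same vectors that are used to read it out. The proof in~\citep{kim}, which is the only one we know of, has two parts. The correct logit is bounded below using the first two Fr\'echet derivatives of the update and estimates for the singular values of the gradient. All competing logits are then shown to be $\widetilde O(d^{-1/2})$. For pairs of frequent items, this second part requires a resolvent integral, several truncated series, an expansion over index paths, a positivity property of Gaussian moments, and hypercontractivity.

We give a proof that needs none of these steps. Write $h_\lam$ for the stabilized polar map. If $u,v$ are unit vectors for which $h_\lam(\bA)v$ and $h_\lam(\bA)^\top u$ have small norm $O(\eps)$, we show that
\begin{align}\label{eq:informal}
h_\lam(\bA+quv^\top)v=h_\lam(\bA)v+h_\lam(q)\big(u+O(\eps)\big)\qquad\text{for every }q\ge0.
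\end{align}
This has three consequences.
\begin{enumerate}
\item \textbf{One estimate controls all logits.} Let $\bA$ be the gradient with item $i$ removed. The first term on the right of Eq.~\eqref{eq:informal} is then noise, and the second is a signal that points closer to $u_i$ than to any other $u_j$. Competing logits need no separate analysis.
\item \textbf{No random matrix estimates are needed.} It is enough for $\eps$ to be a small constant. This follows from a deterministic trace bound in terms of the frequencies.
\item \textbf{The guarantee improves.} The stabilization parameter can be taken of order $d^{-\alpha}$ for every batch size. The population capacity is then at least of order $d^{1+\frac1{2\alpha}}(\log d)^{-\frac1{2\alpha}}$, compared with $d^{1+\frac1{2\alpha}}(\log d)^{-2-\frac5\alpha}$ in~\citep{kim}.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes the model. Section~\ref{sec:one-step} states the results and outlines the argument. Appendix~\ref{sec:proof} contains the complete proof.

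\section{Related Work}\label{sec:related}

\paragraph{Associative memory and storage capacity.} Cabannes et al.~\citep{cabannes} and Nichani et al.~\citep{nichani} analyze memories built from outer products of random embeddings. Barnfield et al.~\citep{barnfield} prove that the threshold for storing $n$ Gaussian pairs in an arbitrary linear memory is $d^2=2n\log n$, a value also predicted by Giorlandino et al.~\citep{giorlandino}. That threshold concerns the best possible matrix, whereas we study the matrix produced by one optimizer step.

\paragraph{Muon on memory tasks.} The analyses in~\citep{wang,bli,xli} use orthogonal embeddings. The closest work to ours is Kim et al.~\citep{kim}, to whom the setting, Theorem~\ref{thm:main} and Corollary~\ref{cor:loss} are due. We keep their idea of deleting one item from the gradient and adding it back. We also follow them in removing the centering term by a Lipschitz bound, in using Chernoff bounds for the minibatch, and in passing from logit gaps to the loss. None of their lemmas is assumed.

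\paragraph{Perturbation of matrix functions.} Our main tool is Kittaneh's commutator inequality~\citep{kittaneh}, whose two-line proof for matrices we include. Its best-known consequence is that Lipschitz functions remain Lipschitz in Frobenius norm. This is noted in~\citep{kim}, and Andersson et al.~\citep{andersson} give the version for singular values. We apply the commutator form twice, once as a residual bound in the spirit of Davis and Kahan~\citep{davis}. The new step is to choose the two applications so that each controls the error left by the other.

\section{Setting: Associative Memory}\label{sec:setting}

\paragraph{Linear associative memory.} We use the model of~\citep{kim}. The vectors $u_i,v_i$, $i\in[N]$, are independent with law $\cN(0,\frac1d\bI_d)$. Item $i$ has probability $p_i\asymp i^{-\alpha}$ for a fixed $\alpha>1$. A matrix $\bW\in\R^{d\times d}$ has scores and population loss
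\begin{align*}
\hat p_{\bW}(j\mid i):=\frac{\exp(u_j^\top\bW v_i)}{\sum_{k\in[N]}\exp(u_k^\top\bW v_i)},\qquad L(\bW):=-\sum_{i\in[N]}p_i\log\hat p_{\bW}(i\mid i).
\end{align*}
It \emph{recovers} item $i$ if $(u_i-u_j)^\top\bW v_i>0$ for all $j\ne i$.

A minibatch consists of $B$ independent draws from $p$, independent of the embeddings. Let $q_i$ be the fraction of draws equal to $i$, and put $q_i=p_i$ in the population case $B=\infty$. The minibatch loss is $L$ with $q_i$ in place of $p_i$. Its negative gradient at $\bW_0=0$ is
\begin{align*}
\bG_0=\sum_{i\in[N]}q_i(u_i-\bar u)v_i^\top,\qquad \bar u:=\frac1N\sum_{i\in[N]}u_i.
\end{align*}

\paragraph{Muon.} For $\lam>0$, the stabilized polar map is defined on scalars and matrices by
\begin{align*}
h_\lam(z):=\frac{z}{\sqrt{z^2+\lam^2}},\qquad h_\lam(\bA):=\bA(\bA^\top\bA+\lam^2\bI)^{-1/2}.
\end{align*}
The matrix map applies the scalar map to each singular value, so $\norm{h_\lam(\bA)}_\op\le1$ and $h_\lam(\bA^\top)=h_\lam(\bA)^\top$. On symmetric matrices it agrees with the usual functional calculus. The first Muon iterate is $\bW_1=\eta h_\lam(\bG_0)$, and the items it recovers do not depend on the step size $\eta>0$.

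\paragraph{Notation.} Throughout, $N=\poly(d)$ and $d$ is sufficiently large. \emph{With high probability} means with probability $1-O(d^{-M})$, where $M>0$ is arbitrary and fixed. Constants may depend on $M$, $\alpha$ and the constants in the hypotheses, but not on $d$, $B$ or $\lam$. A claim about all items $i\lesssim x$ refers to all $i\in[N]$ with $i\le cx$, for some constant $c>0$. Vector norms are Euclidean, and $\widetilde O,\widetilde\Omega$ hide powers of $\log d$.

\section{One Step of Muon}\label{sec:one-step}

\subsection{One-step recovery of Muon}

The following is the main theorem of Kim et al.

\begin{theorem}[{one-step recovery of Muon; \citep[Theorem 4.1]{kim}}]\label{thm:main}
Assume that $N=\poly(d)$, $N\gtrsim d^{2\alpha+2}$, $B\in\mathbb N\cup\{\infty\}$ and
\begin{align*}
\lam\asymp\max\left\{\frac{(\log d)^{2\alpha+2}}{d^\alpha},\frac{(\log d)^2}{B}\right\}.
\end{align*}
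With high probability, $\bW_1$ recovers all items
\begin{align*}
i\lesssim\min\left\{d^{1+\frac1{2\alpha}}(\log d)^{-2-\frac5\alpha},\ B^{\frac1\alpha}(\log d)^{-\frac1\alpha}\right\}.
\end{align*}
\end{theorem}

We deduce it from a bound on every logit gap, which holds under weaker hypotheses.

\begin{theorem}[logit gap]\label{thm:gap}
There are constants $C_0,C$ with the following property. Let $N=\poly(d)$, $N\gtrsim d^{2\alpha+1}$, $B\in\mathbb N\cup\{\infty\}$ and $\lam\ge C_0d^{-\alpha}$. With high probability,
\begin{align}\label{eq:gap}
(u_i-u_j)^\top h_\lam(\bG_0)v_i\ \ge\ \frac14h_\lam(q_i)-C\sqrt{\frac{\log d}{d}}\qquad\text{for all }i\ne j,
\end{align}
and $\bW_1$ recovers all items
\begin{align}\label{eq:range}
i\lesssim\min\left\{\frac1\lam\sqrt{\frac{d}{\log d}},\ \frac{B}{\log d}\right\}^{1/\alpha}.
\end{align}
\end{theorem}

The choice $\lam=C_0d^{-\alpha}$ gives the improved capacity stated in the introduction. Since Eq.~\eqref{eq:gap} covers unrecovered items too, it also yields the loss guarantee of~\citep{kim}.

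\begin{corollary}[{\citep[Corollary 4.2]{kim}}]\label{cor:loss}
Under the hypotheses of Theorem~\ref{thm:main}, let $\eta\asymp(\log d)^{-4}\sqrt d$. With high probability,
\begin{align*}
L(\bW_1)\le\widetilde O\left(\max\left\{d^{\frac1{2\alpha}+\frac12-\alpha},B^{\frac1\alpha-1}\right\}\right),
\end{align*}
and $\hat p_{\bW_1}(i\mid i)\ge(1-o(1))\,\hat p_{\bW_1}(j\mid i)$ uniformly over $i\ne j$.
\end{corollary}

\subsection{Proof sketch of Theorem~\ref{thm:gap}}

Up to a negligible centering term, the gradient is $\bG=\sum_kq_ku_kv_k^\top$. Let $\bG_{-i}=\bG-q_iu_iv_i^\top$.

\paragraph{Adding back one item (Appendix~\ref{sec:rank-one}).} If $u,v$ are unit vectors with $\bA v=0$ and $\bA^\top u=0$, then $quv^\top$ is just one more term in the singular value decomposition of $\bA$. In that case Eq.~\eqref{eq:informal} holds with no error. Proposition~\ref{prop:rank-one} shows that this identity is stable, with a relative error that is uniform in $q$ and does not depend on $\norm{\bA}_\op$.

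\paragraph{Counting occupied directions (Appendices~\ref{sec:trace} and~\ref{sec:minibatch}).} Each item contributes at most $\min\{1,q_k/\lam\}$ to an upper bound for $\norm{h_\lam(\bG_{-i})}_\F^2$. Because $\alpha>1$ and $\lam\ge C_0d^{-\alpha}$, these contributions add up to a small fraction of $d$. The vectors $u_i,v_i$ are independent of $\bG_{-i}$, so they satisfy the hypothesis of Eq.~\eqref{eq:informal} with a small constant $\eps$.

\paragraph{Reading off the gap (Appendix~\ref{sec:together}).} Take the inner product of Eq.~\eqref{eq:informal} with $u_i-u_j$, a vector of length about $\sqrt2$. The signal contributes at least $\frac14h_\lam(q_i)$, whatever the direction of the error. The remaining term $(u_i-u_j)^\top h_\lam(\bG_{-i})v_i$ is linear in the independent Gaussian vector $v_i$, and is therefore $O(\sqrt{\log d/d})$.

\begin{remark}
We do not prove the uniform $\widetilde O(d^{-1/2})$ bound on competing logits in \citep[Proposition B.1]{kim}. Neither recovery nor the loss guarantee requires it, since an item with a large signal can tolerate competing logits that are a fraction of that signal.
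\end{remark}

\section{Conclusion}

The one-step recovery theorem for Muon follows from near-additivity of the stabilized polar map. As long as the other items occupy a small fraction of the dimensions at scale $\lam$, each item is amplified almost as if it were alone. The argument uses $\lam\ge C_0d^{-\alpha}$ in an essential way. Like Theorem~\ref{thm:main} itself, it gives a lower bound on capacity and does not cover the exact polar map $\lam=0$.

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:gap}}\label{sec:proof}

We fix $\lam>0$ and write $h=h_\lam$. Thus $h(z)=z/s(z)$, where $s(z):=\sqrt{z^2+\lam^2}$. On the real line, $s$ is $1$-Lipschitz and $h$ is $\lam^{-1}$-Lipschitz.

\subsection{Rank-one update computations}\label{sec:rank-one}

\begin{lemma}[Kittaneh's inequality~\citep{kittaneh}]\label{lem:kittaneh}
Let $\bX\in\R^{m\times m}$ and $\bY\in\R^{n\times n}$ be symmetric, and let $f:\R\to\R$ be $\kappa$-Lipschitz. For every $\bZ\in\R^{m\times n}$,
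\begin{align*}
\norm{f(\bX)\bZ-\bZ f(\bY)}_\F\le\kappa\norm{\bX\bZ-\bZ\bY}_\F.
\end{align*}
\end{lemma}

\begin{proof}
By orthogonal invariance we may take $\bX=\diag(x_k)$ and $\bY=\diag(y_\ell)$. The two matrices then have entries $(f(x_k)-f(y_\ell))\bZ_{k\ell}$ and $(x_k-y_\ell)\bZ_{k\ell}$.
\end{proof}

To handle nonsymmetric matrices, we use the standard dilation $\tilde\bA$. Since $\tilde\bA^2=\diag(\bA\bA^\top,\bA^\top\bA)$,
\begin{align}\label{eq:dilation}
\tilde\bA:=\bmat{0&\bA\\\bA^\top&0}\qquad\text{satisfies}\qquad h(\tilde\bA)=\bmat{0&h(\bA)\\h(\bA)^\top&0}.
\end{align}
In particular, Lemma~\ref{lem:kittaneh} with $f=h$ and $\bZ=\bI_{2d}$ gives
\begin{align}\label{eq:lipschitz}
\norm{h(\bA)-h(\bA')}_\F\le\lam^{-1}\norm{\bA-\bA'}_\F\qquad\text{for all }\bA,\bA'\in\R^{d\times d}.
\end{align}

\begin{proposition}[near-additivity]\label{prop:rank-one}
Let $\bA\in\R^{d\times d}$, and let $u,v$ be unit vectors with
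\begin{align*}
\eps:=\left(\norm{h(\bA)v}^2+\norm{h(\bA)^\top u}^2\right)^{1/2}\le\frac13.
\end{align*}
Then for every $q\ge0$,
\begin{align*}
\norm{h(\bA+quv^\top)v-h(\bA)v-h(q)u}\le5\eps\,h(q).
\end{align*}
\end{proposition}

\begin{proof}
Let $\bX$ and $\bY$ be the dilations of $\bA+quv^\top$ and $\bA$, and set
\begin{align*}
\bP:=\bmat{u&0\\0&v}\in\R^{2d\times2},\qquad\bJ:=\bmat{0&1\\1&0},\qquad\bR:=s(\bX)^{-1}.
\end{align*}
Then $\bP^\top\bP=\bI_2$, $\bX=\bY+q\bP\bJ\bP^\top$, and $\norm{h(\bY)\bP}_\F=\eps$. The matrix $\bR$ commutes with $\bX$, and $h(\bX)=\bR\bX$. Define two error terms,
\begin{align*}
\bDelta_1:=\bR\bY-h(\bY),\qquad\bDelta_2:=s(q)\bR\bP-\bP,
\end{align*}
and note that $q\bR\bP=h(q)(\bP+\bDelta_2)$. From $h(\bX)\bP=\bR\bY\bP+q\bR\bP\bJ$ we get
\begin{align}\label{eq:decomposition}
h(\bX)\bP-h(\bY)\bP-h(q)\bP\bJ=\bDelta_1\bP+h(q)\bDelta_2\bJ.
\end{align}
By Eq.~\eqref{eq:dilation}, the vector we must bound is the upper right block of the left side. We now bound each error in terms of the other, using Lemma~\ref{lem:kittaneh} with $f=s$.

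First take the pair $(\bX,\bY)$ and $\bZ=\bR h(\bY)$. Then
\begin{align*}
\bZ s(\bY)-s(\bX)\bZ=\bDelta_1,\qquad
\bX\bZ-\bZ\bY=\bR(\bX-\bY)h(\bY)=h(q)(\bP+\bDelta_2)\bJ\,\bP^\top h(\bY),
\end{align*}
and hence
\begin{align}\label{eq:delta1}
\norm{\bDelta_1}_\F\le\eps\,h(q)\big(1+\norm{\bDelta_2}_\F\big).
\end{align}

Next take the pair $(\bX,q\bJ)$ and $\bZ=\bR\bP$. Since $s(q\bJ)=s(q)\bI_2$,
\begin{align*}
\bZ s(q\bJ)-s(\bX)\bZ=\bDelta_2,\qquad
\bX\bZ-q\bZ\bJ=\bR\bY\bP=h(\bY)\bP+\bDelta_1\bP,
\end{align*}
and hence
\begin{align}\label{eq:delta2}
\norm{\bDelta_2}_\F\le\eps+\norm{\bDelta_1}_\F.
\end{align}

Substituting Eq.~\eqref{eq:delta1} into Eq.~\eqref{eq:delta2} and using $h(q)\le1$ gives $\norm{\bDelta_2}_\F\le\frac{2\eps}{1-\eps}\le3\eps\le1$. Then Eq.~\eqref{eq:delta1} gives $\norm{\bDelta_1}_\F\le2\eps h(q)$. The right side of Eq.~\eqref{eq:decomposition} therefore has Frobenius norm at most $5\eps h(q)$.
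\end{proof}

\subsection{Upper bounding the leave-one-out update}\label{sec:trace}

Define the uncentered gradient, its leave-one-out version, and an effective number of items:
\begin{align*}
\bG:=\sum_{k\in[N]}q_ku_kv_k^\top,\qquad\bG_{-i}:=\bG-q_iu_iv_i^\top,\qquad n_\lam:=\sum_{k\in[N]}\min\left\{1,\frac{q_k}{\lam}\right\}.
\end{align*}

\begin{lemma}[trace bound]\label{lem:trace}
If $\norm{u_k}\norm{v_k}\le2$ for all $k$, then $\norm{h(\bG_{-i})}_\F^2\le n_\lam$ for all $i$.
\end{lemma}

\begin{proof}
Write $\bA=\bG_{-i}$ and $S=\{k:q_k>\lam\}$. Let $\bPi$ be the orthogonal projection onto $\{v_k:k\in S\}^\perp$. Since $\norm{h(\bA)}_\op\le1$ and $\bI-\bPi$ has rank at most $|S|$, we have $\norm{h(\bA)(\bI-\bPi)}_\F^2\le|S|$.

Next, $h(\bA)^\top h(\bA)=\bT\bA$ with $\bT:=(\bA^\top\bA+\lam^2\bI)^{-1}\bA^\top$, and $\norm{\bT}_\op\le\sup_z\frac{z}{z^2+\lam^2}=\frac1{2\lam}$. Therefore
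\begin{align*}
\norm{h(\bA)\bPi}_\F^2=\Tr(\bT\bA\bPi)=\sum_{k\notin S,\,k\ne i}q_k\,v_k^\top\bPi\bT u_k\le\sum_{k\notin S}\frac{q_k}{\lam}.
\end{align*}
Adding the two bounds proves the claim.
\end{proof}

\subsection{Minibatch concentration}\label{sec:minibatch}

\begin{lemma}\label{lem:minibatch}
There are constants $C_0,c>0$ such that for any $B$ and any $\lam\ge C_0d^{-\alpha}$, with high probability,
\begin{align*}
n_\lam\le\frac{d}{400}\qquad\text{and}\qquad q_i\ge\frac{p_i}2\quad\text{for all }i\le c\left(\frac{B}{\log d}\right)^{1/\alpha}.
\end{align*}
\end{lemma}

\begin{proof}
Let $r=\lfloor d/1200\rfloor$ and $\rho=\sum_{k>r}p_k\lesssim r^{1-\alpha}$. Choose $C_0$ large enough that $2\rho/\lam\le r$. If $B=\infty$, then $n_\lam\le r+\rho/\lam\le3r$ and $q_i=p_i$, so both claims hold.

If $B<\infty$, let $Y=\sum_{k>r}Bq_k\sim\Bin(B,\rho)$. Since $\E e^Y=(1+(e-1)\rho)^B\le e^{2B\rho}$, Markov's inequality gives $Y\le2B\rho+r$ with probability at least $1-e^{-r}$. Each $Bq_k$ is a nonnegative integer, so $\min\{1,q_k/\lam\}\le Bq_k\min\{1,1/(B\lam)\}$. Hence
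\begin{align*}
n_\lam\le r+(2B\rho+r)\min\left\{1,\frac1{B\lam}\right\}\le2r+\frac{2\rho}\lam\le3r\le\frac d{400}.
\end{align*}
For the second claim, the Chernoff bound gives $\Pr(q_i<p_i/2)\le e^{-Bp_i/8}$. In the stated range, $Bp_i\gtrsim c^{-\alpha}\log d$, so this probability is at most $d^{-M}/N$ when $c$ is small enough. A union bound finishes the proof.
\end{proof}

\subsection{Putting things together}\label{sec:together}

We use the standard Gaussian concentration inequality \citep[Theorem 2.26]{wainwright}: if $g\sim\cN(0,\frac1d\bI_d)$ and $F$ is $1$-Lipschitz, then
\begin{align}\label{eq:gaussian}
\Pr\big(|F(g)-\E F(g)|>\tau\big)\le2e^{-d\tau^2/2}.
\end{align}
We need it only for $F(g)=\norm g$, $a^\top g$ and $\norm{\bH g}$, where $\norm a\le1$ and $\norm{\bH}_\op\le1$. The means are $1-O(1/d)$, zero, and at most $\norm{\bH}_\F/\sqrt d$, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
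Fix a minibatch for which the conclusions of Lemma~\ref{lem:minibatch} hold. Set $\bH_i:=h(\bG_{-i})$ and $\tau:=\sqrt{2\log(N^2d^M)/d}\asymp\sqrt{\log d/d}$. All error terms below are uniform in $i,j$.

\medskip\noindent\emph{Concentration.} The vector $u_i$ is independent of $\bH_i$, and $v_i$ is independent of $(\bH_i,u_1,\dots,u_N)$. Also $\norm{\bH_i}_\op\le1$ and $\sqrt N\bar u\sim\cN(0,\frac1d\bI_d)$. Apply Eq.~\eqref{eq:gaussian} to one vector at a time and take a union bound over $O(N^2)$ events. With high probability, for all $i\ne j$,
\begin{gather}
\norm{u_i},\ \norm{v_i},\ \sqrt N\norm{\bar u}=1+O(\tau),\qquad|u_j^\top u_i|\le\tau\norm{u_j},\label{eq:norms}\\
\norm{\bH_iv_i},\ \norm{\bH_i^\top u_i}\le\frac{\norm{\bH_i}_\F}{\sqrt d}+\tau,\label{eq:overlap}\\
|(u_i-u_j)^\top\bH_iv_i|\le\tau\norm{u_i-u_j}.\label{eq:noise}
\end{gather}
The rest of the proof is deterministic.

\medskip\noindent\emph{Adding back item $i$.} By Eq.~\eqref{eq:norms} and Lemma~\ref{lem:trace}, $\norm{\bH_i}_\F^2\le n_\lam\le d/400$. We apply Proposition~\ref{prop:rank-one} with
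\begin{align*}
\bA=\bG_{-i},\qquad u=\frac{u_i}{\norm{u_i}},\qquad v=\frac{v_i}{\norm{v_i}},\qquad q=q_i\norm{u_i}\norm{v_i}.
\end{align*}
By Eq.~\eqref{eq:overlap}, $\eps\le\frac{\sqrt2}{20}+o(1)\le\frac1{10}$. It follows that
\begin{align*}
h(\bG)v_i=\bH_iv_i+\norm{v_i}\,h(q)\,(u+w)\qquad\text{for some }w\text{ with }\norm w\le\tfrac12.
\end{align*}
On $(0,\infty)$ the function $h(z)$ increases and $h(z)/z$ decreases, so $\norm{v_i}h(q)=(1+o(1))h(q_i)$. By Eq.~\eqref{eq:norms}, $(u_i-u_j)^\top u=1+o(1)$ and $\norm{u_i-u_j}=\sqrt2+o(1)$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:noise} now give
\begin{align}\label{eq:uncentered}
(u_i-u_j)^\top h(\bG)v_i\ge\left(1-\frac{\sqrt2}2-o(1)\right)h(q_i)-2\tau\ge\frac14h(q_i)-2\tau.
\end{align}

\medskip\noindent\emph{Centering.} We have $\bG-\bG_0=\bar u\,(\sum_kq_kv_k)^\top$ and $\sum_kq_k=1$. By Eqs.~\eqref{eq:lipschitz} and~\eqref{eq:norms},
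\begin{align*}
\norm{h(\bG)-h(\bG_0)}_\F\lesssim\frac1{\lam\sqrt N}\lesssim\frac1{\sqrt d},
\end{align*}
where we used $\lam\ge C_0d^{-\alpha}$ and $N\gtrsim d^{2\alpha+1}$. Together with Eq.~\eqref{eq:uncentered}, this proves Eq.~\eqref{eq:gap}.

\medskip\noindent\emph{Recovery.} Since $h(q_i)\ge\frac1{\sqrt2}\min\{1,q_i/\lam\}$, the right side of Eq.~\eqref{eq:gap} is positive whenever $q_i\ge6C\lam\sqrt{\log d/d}$. If the constant in Eq.~\eqref{eq:range} is small enough, every item in that range has $q_i\ge p_i/2\gtrsim i^{-\alpha}$ by Lemma~\ref{lem:minibatch}, and so meets this condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The given $N$ and $\lam$ satisfy the hypotheses of Theorem~\ref{thm:gap} for large $d$. Moreover,
\begin{align*}
\frac1\lam\sqrt{\frac d{\log d}}\asymp\min\left\{\frac{d^{\alpha+1/2}}{(\log d)^{2\alpha+5/2}},\frac{B\sqrt d}{(\log d)^{5/2}}\right\}\ge\min\left\{\frac{d^{\alpha+1/2}}{(\log d)^{2\alpha+5}},\frac B{\log d}\right\}.
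\end{align*}
Raising this to the power $1/\alpha$ shows that Eq.~\eqref{eq:range} contains the claimed range.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loss}}

We work on the event from the proof of Theorem~\ref{thm:gap}. Let $m_i:=\min_{j\ne i}(u_i-u_j)^\top\bW_1v_i$, so that for $j\ne i$,
\begin{align*}
\hat p_{\bW_1}(i\mid i)\ge e^{m_i}\,\hat p_{\bW_1}(j\mid i),\qquad-\log\hat p_{\bW_1}(i\mid i)\le\log(1+Ne^{-m_i}).
\end{align*}
By Eq.~\eqref{eq:gap}, every item has $m_i\ge-O((\log d)^{-7/2})$. This proves the second assertion, and shows that every item has loss $O(\log d)$.

With $c$ as in Lemma~\ref{lem:minibatch}, put
\begin{align*}
i':=c\min\left\{\frac{\sqrt d}{\lam(\log d)^6},\frac B{\log d}\right\}^{1/\alpha}=\widetilde\Omega\left(\min\left\{d^{1+\frac1{2\alpha}},B^{\frac1\alpha}\right\}\right).
\end{align*}
For $i\le i'$ we have $q_i\ge p_i/2\gtrsim\lam(\log d)^6/\sqrt d$. Then Eq.~\eqref{eq:gap} gives $m_i\gtrsim(\log d)^2$, so these items have loss $d^{-\omega(1)}$. The remaining items have total probability $O((i')^{1-\alpha})$. Hence
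\begin{align*}
L(\bW_1)\le d^{-\omega(1)}+O\big((i')^{1-\alpha}\log d\big)=\widetilde O\left(\max\left\{d^{\frac1{2\alpha}+\frac12-\alpha},B^{\frac1\alpha-1}\right\}\right),
\end{align*}
which is the first assertion.\qed

\end{document}
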